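# Correlated Data Gathering With Explicit Communication: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

*Abstract*—We revisit the problem of routing correlated measurements to a sink along a spanning tree, when leaves code their data at rate $R$ and relays code theirs at a lower rate $r$. Cristescu, Beferull-Lozano, Vetterli, and Wattenhofer proved that finding the cheapest tree is NP-hard, using a gadget reduction from set cover. We give a shorter proof by reduction from Hamiltonian path. It adds a single node, the sink, and places it so far away that a tree meets the cost bound exactly when it has one leaf. The decision problem is thus NP-complete for all fixed rational rates $R>r\ge 0$. For fixed real rates in that range, it has no polynomial time algorithm unless $P=NP$. For rational rates, the same estimate also gives hardness of the broadcast problem ($r>R\ge0$), and NP-completeness of gathering on grid graphs with unit weights.

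*Index Terms*—Correlated data gathering, Hamiltonian path, NP-completeness, sensor networks, spanning tree.

## I. INTRODUCTION

### A. Correlated Data Gathering

Suppose that the nodes of a sensor network report their measurements to a base station, or *sink*, over a tree. Nearby measurements tend to be similar, so a node that relays data can use them to compress its own. A leaf receives nothing and must describe its measurement in full. A good tree therefore has short routes and also few leaves, and these two goals conflict.

Cristescu, Beferull-Lozano, Vetterli, and Wattenhofer [1] showed that this conflict makes the problem intractable, even if there is just one rate for leaves and one for relays. Our purpose is to give a simpler proof of their theorem.

### B. Related Work

The NP-completeness result is Theorem 1 of [1]; earlier versions appear in [2] and [3]. The proof in [1], the only argument for this theorem known to us, turns a set cover instance into a three-layer network with a four-node gadget for every set. One edge weight is made large, to prevent element nodes from acting as relays. A second weight $a$ is tuned so that $(a+2)/a<R/r<(a+2)/(a-1)$. The possible routings inside a gadget are then compared, with and without traffic from the element layer.

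Two other observations in [1, Sec. III-A] are the closest precursors of our proof. The authors relate the limiting case $r\to0$ to the multiple traveling salesman problem. They also give an example in which the sources lie on an arc at distance $D$ from the sink, and a single path can beat the shortest path tree. They use that example as an illustration. We turn it into a reduction for every $r<R$, by replacing the arc with an arbitrary graph.

That minimizing the number of leaves of a rooted spanning tree contains the Hamiltonian path problem is folklore; see, for instance, [4]. The use of a large weight to make one term of a cost dominate is also standard.

In [5], Li, Deshpande, and Khuller allow communication that is not confined to a tree, and obtain a polynomial time algorithm for unicast links with uniform entropies and conditional entropies. We keep the tree requirement of [1].

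### C. Main Contributions

We prove the theorem of [1] with one added node and one large weight. There are no gadgets, and the analysis consists of one upper bound and one lower bound on the cost. The only external fact used is the NP-completeness of Hamiltonian path [6], in place of that of set cover. All weights are positive integers of polynomial size, and $r=0$ needs no separate treatment.

As by-products, for rational rates, we reprove the broadcast result of [1] and show that gathering remains NP-complete on unit-weight grid graphs. Neither is needed for the main proof.

### D. Outline of the Paper

Section II fixes the model. Section III explains the idea and states the results, and Section IV concludes. Appendix A contains the whole proof of the main theorem. Appendices B–D prove the extensions.

## II. PROBLEM FORMULATION

A network is an undirected graph $G=(V,E)$ with positive rational edge weights and a sink $S\in V$. All other nodes are *sources*. We root each spanning tree $T$ at $S$, and call a source a *leaf* if it has no children. Source $i$ has rate $R_i=R$ if it is a leaf, and $R_i=r$ otherwise. Writing $d_T(i,S)$ for the weight of the path from $i$ to $S$ in $T$, the cost of $T$ is

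$$c_T=\sum_{i\ne S}R_i\,d_T(i,S). \tag{1}$$

Except in the broadcast problem, we assume $R>r\ge0$. In terms of the correlation coefficient $\rho=1-r/R$ of [1], this is the full range $0<\rho\le1$. When $\rho=0$, a shortest path tree is optimal.

## III. COMPLEXITY ANALYSIS

### A. A Cluster Far From the Sink

Imagine $N$ sources whose mutual links are free, while every link to the sink has weight $D$. Every route then has weight $D$, and a tree with $\ell$ leaves costs

$$D\,\bigl(Nr+\ell(R-r)\bigr).$$

However weak the correlation, minimizing this cost means minimizing $\ell$. The value $\ell=1$ is attained exactly when the sources can be arranged along one path.

Now give the links between sources weight $1$. Each cost rises by at most $N^2R$, whatever the value of $D$, while each extra leaf still contributes $D(R-r)$. For large $D$, the number of leaves remains decisive.

### B. NP-Completeness

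We use the decision problem of [1].

*Definition 1: Data gathering tree cost problem.*

- *Instance*: A network $G$ with sink $S$, and a positive integer $M$.
- *Question*: Is there a spanning tree $T$ of $G$ with $c_T\le M$?

**Theorem 1 (NP-Completeness):** For all fixed rational rates $R>r\ge0$, the data gathering tree cost problem is NP-complete. This holds even when the weights are positive integers bounded by a polynomial in $|V|$.

The proof is in Appendix A. It follows at once that the problem is also NP-complete when the rates are part of the input.

*Arbitrary Real Rates:* An energy model may replace $R$ and $r$ by $f(R)$ and $f(r)$, for a nonnegative, strictly increasing function $f$ such as the exponential. These values can be irrational, but the problem remains hard.

**Corollary 1:** Fix real rates $R>r\ge0$. Unless $P=NP$, no polynomial time algorithm solves the problem of Definition 1, and none finds a tree minimizing (1).

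The proof is in Appendix B.

### C. The Dual Problem: Broadcast

In [1], broadcast of correlated data is modeled by (1) with $r>R$. A distant sink now favors trees with many leaves, and our estimate yields [1, Proposition 1] for rational rates.

**Proposition 1:** Fix rational rates $r>R\ge0$. Unless $P=NP$, no polynomial time algorithm solves the problem of Definition 1.

The proof is in Appendix C.

### D. Grid Networks

A *grid graph* is a finite set of points of $\mathbb Z^2$, with an edge between every two of them at distance $1$. It models sensors that occupy some of the sites of a square lattice and have unit transmission range. Replacing the heavy links by one chain of unit links carries the proof over to this setting.

**Proposition 2:** For all fixed rational rates $R>r\ge0$, the problem of Definition 1 is NP-complete on grid graphs with all weights equal to $1$.

The proof is in Appendix D.

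## IV. CONCLUSIONS

When a cluster of sources is far from the sink, all routes have nearly the same weight, and the cost of a tree is governed by its number of leaves. This explains why data gathering is hard for every positive correlation coefficient. The same observation accounts for the hardness of broadcast, where the preference for few leaves is reversed.

## APPENDIX A
## PROOF OF THEOREM 1

The problem is in NP, since (1) can be evaluated in polynomial time for a given tree. For hardness, we reduce from the following NP-complete problem [6, Problem GT39].

*Definition 2: Hamiltonian path.*

- *Instance*: An undirected graph $F$ with $N\ge1$ nodes.
- *Question*: Does $F$ contain a path that visits every node exactly once?

Let $Q=R+(N-1)r$, and set

$$D=\left\lceil\frac{NQ+1}{R-r}\right\rceil,\qquad M=\bigl\lceil (D+N)Q\bigr\rceil. \tag{2}$$

Give each edge of $F$ weight $1$. Form $G$ by adding a sink $S$, joined to every node of $F$ by an edge of weight $D$. This takes polynomial time, and $D=O(N^2)$.

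Let $T$ be any spanning tree of $G$, and let $\ell\ge1$ be its number of leaves. Its rates sum to $Q+(\ell-1)(R-r)$. The route from a source to $S$ consists of fewer than $N$ edges of $F$, followed by one edge of weight $D$. Hence

$$D\le d_T(i,S)\le D+N\quad\text{for every source } i. \tag{3}$$

If $\ell=1$, then

$$c_T\le (D+N)Q\le M. \tag{4}$$

If $\ell\ge2$, then

$$c_T\ge DQ+D(R-r)\ge (D+N)Q+1>M. \tag{5}$$

Thus $c_T\le M$ if and only if $T$ has exactly one leaf, that is, $T$ is a path with $S$ at one end. Deleting $S$ from such a tree leaves a Hamiltonian path of $F$. Conversely, joining $S$ to an end of a Hamiltonian path of $F$ gives such a tree. ∎

## APPENDIX B
## PROOF OF COROLLARY 1

The only property of $D$ used in (4) and (5) is $D(R-r)\ge NQ+1$. Fix an integer constant $\kappa\ge(R+1)/(R-r)$. Since $Q\le NR$, the choice $D=\kappa N^2$ has this property, and it lets us build $G$ without computing with the rates. By (4) and (5), an optimal tree has one leaf if and only if $F$ has a Hamiltonian path. This proves the claim about minimization.

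For the decision problem, we must also compute a threshold. All one-leaf spanning trees of $G$ have the same cost $c^*$, namely that of the path network whose $N$ edges have weights $D,1,\dots,1$, starting from the sink. Suppose that a polynomial time decision algorithm exists. Run it on this path network with thresholds $1,2,\dots$ until it accepts. Since $0<c^*\le(D+N)Q$, this finds $M^*=\lceil c^*\rceil$ in $O(N^3)$ calls.

We have $c^*\le M^*\le\lceil(D+N)Q\rceil$. By (5), the trees of cost at most $M^*$ are therefore exactly those with one leaf. One more call, on $(G,M^*)$, decides whether $F$ has a Hamiltonian path. ∎

## APPENDIX C
## PROOF OF PROPOSITION 1

The maximum leaf spanning tree problem asks whether a connected graph $F$ with $N$ nodes has a spanning tree with at least $K$ nodes of degree one. It is NP-complete [6, Problem ND2], and we may assume $N\ge3$ and $1\le K<N$.

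Let $Q=KR+(N-K)r$, and define $D$ and $M$ by (2), with $r-R$ in place of $R-r$. For each node $s$ of $F$, form $G_s$ by giving the edges of $F$ weight $1$ and joining a sink $S$ to $s$ alone, with weight $D$. Bound (3) still holds.

If a spanning tree $T$ of $G_s$ has at least $K$ leaves, its rates sum to at most $Q$, so $c_T\le M$ as in (4). Otherwise they sum to at least $Q+(r-R)$, so $c_T>M$ as in (5).

The leaves of $T$ are the degree-one nodes of the spanning tree $T-S$ of $F$, other than $s$. Since $N\ge3$, every spanning tree of $F$ has a node of degree at least two, which can serve as $s$. Hence $(F,K)$ is a yes-instance if and only if one of the $N$ instances $(G_s,M)$ is. ∎

## APPENDIX D
## PROOF OF PROPOSITION 2

Membership in NP is as before. Deciding whether a grid graph $F_0$ has a Hamiltonian cycle is NP-complete [7]. We first apply the usual device of opening the cycle at a corner.

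Translate $F_0$ so that the leftmost point of its top row is $s=(0,0)$. The only possible neighbors of $s$ are $t=(1,0)$ and $(0,-1)$. We may assume that both are present, since otherwise there is no Hamiltonian cycle. Then $F_0$ has a Hamiltonian cycle if and only if it has a Hamiltonian path from $s$ to $t$.

Add the points $u=(0,1)$, $v=(1,1)$, and $w=(1,2)$, obtaining a grid graph $F$ with $N$ nodes. The new edges are $us$, $uv$, $vt$, and $vw$. Since $w$ has degree one, a Hamiltonian path of $F$ starting at $u$ must have the form $u,s,\dots,t,v,w$. Such a path therefore exists if and only if $F_0$ has a Hamiltonian cycle.

Take $Q$ and $D=O(N^2)$ as in Appendix A. Form the grid graph $G$ by adding the points $(-1,1),\dots,(-D,1)$, the last of which is the sink. By the choice of $s$, this creates only a chain of $D$ edges from $u$ to $S$.

Every spanning tree contains this chain. Its $D-1$ interior nodes are never leaves, and together they contribute the fixed cost $B=rD(D-1)/2$. The $N$ nodes of $F$ satisfy (3). Adding $B$ to the estimates in (4) and (5) shows that

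$$c_T\le\bigl\lceil B+(D+N)Q\bigr\rceil$$

if and only if $T$ has one leaf. The one-leaf trees are exactly those consisting of the chain followed by a Hamiltonian path of $F$ starting at $u$. ∎
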